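# Molecular Hypergraph Grammar versus Context-Free SMILES: Three Degree Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grammar-based molecular generation aims to produce valid molecules only. The molecular hypergraph grammar (MHG) achieves this by abandoning SMILES strings, whose ring-closure labels must be matched over long distances. This paper asks whether that step is necessary: can an MHG be replaced by a context-free grammar all of whose strings are valid SMILES? The answer depends on the maximum number $\Delta$ of neighbors of an atom. Every MHG can be reproduced exactly if and only if $\Delta\le3$. Every MHG can be covered, allowing additional valid molecules, if and only if $\Delta\le4$, the valence of carbon. Without the dot symbol, the covering threshold drops to two. Our main tool is an algorithm that writes any molecule of maximum degree four and treewidth $t$ with $O(t)$ ring-closure labels, whatever its size. This removes the logarithmic factor from the bound given by cutwidth. At degree five, that factor is necessary already for treewidth two.

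## 1 Introduction

A generative model of molecules should never output something that is not a molecule. One way to ensure this is to let the model choose the rules of a context-free grammar whose outputs are all valid.

The standard notation SMILES (Weininger, 1988) seems ill-suited to this approach. It writes the atoms in a row and expresses some bonds by adjacency and parentheses. Each remaining bond, called a *ring closure*, is expressed by putting the same label on its two ends. Citing the context-sensitivity of SMILES, Kajino (2018) introduced the *molecular hypergraph grammar* (MHG), a context-free graph grammar that respects valences by construction.

However, labels can be reused, and the valid strings over a fixed finite set of labels do form a context-free language. Whether MHG is more expressive than context-free SMILES therefore depends on how many labels its molecules need. The molecules of an MHG have bounded treewidth, and known bounds on cutwidth then give $O(\log n)$ labels for $n$ atoms. A grammar needs a constant.

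We determine when a constant suffices, and when the language of an MHG can be matched exactly. Table 1 summarizes the answer. An entry "yes" means that the task is possible for every MHG of that maximum degree.

**Table 1.** Replacing an MHG by a context-free grammar of valid SMILES strings.

| Maximum degree | $\le2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|
| Generate all its molecules, without dots | yes | no | no | no |
| Generate exactly its molecules | yes | yes | no | no |
| Generate all its molecules | yes | yes | yes | no |

Our idea is to store pending bonds in parentheses instead of labels. An atom can receive only one bond in this way. Hence, a part of the molecule can be postponed for free only if each of its atoms has at most one neighbor outside it. We obtain such a part by repeatedly peeling off atoms with two or more outside neighbors. Each step shrinks the boundary if $\Delta\le3$, does not enlarge it if $\Delta\le4$, and may enlarge it if $\Delta\ge5$. Our lower bounds show that these are thresholds of SMILES itself, not only of this method.

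## 2 Preliminaries

A *molecule* is a finite connected simple graph $G=(V,E)$. Its vertices (*atoms*) and edges (*bonds*) carry symbols from finite sets, and the symbol of an atom prescribes its degree. Hydrogens may be absorbed into atom symbols. We write $\mathrm{tw}(G)$ for the treewidth. For $C\subseteq V$, let $\partial C$ be the set of bonds with exactly one end in $C$.

A molecule can be viewed as a 2-regular hypergraph whose hyperedges are the atoms and whose nodes are the bonds. We use hyperedge replacement grammars (HRGs) as in Drewes et al. (1997), where the nodes of a hyperedge are ordered and distinct. Their number is the *rank* of the hyperedge.

**Definition 1.** An *MHG* is an HRG $\Gamma$ that generates only hypergraphs of molecules. Its set of molecules is denoted by $\mathcal L(\Gamma)$. Its *degree* is the largest degree of an atom in $\mathcal L(\Gamma)$.

Kajino (2018) imposes only the regularity and degree conditions. Requiring connected simple outputs loses nothing, because HRG languages are closed under intersection with monadic second-order (MSO) properties (Courcelle, 1990).

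The treewidth of $\mathcal L(\Gamma)$ is bounded. Indeed, assign to each node of a parse tree the atoms incident with the bonds that occur in its rule. For a molecule with at least one bond, this is a tree decomposition with bags of bounded size.

We also use the following normal form. Bond symbols can be recorded in hyperedge labels, so it applies to MHGs.

**Apex normal form** (Engelfriet et al., 1994). *Every HRG language of hypergraphs of bounded degree is generated by an HRG in whose rules no non-terminal hyperedge is incident with an external node.*

## 3 SMILES String and Layout

This section defines SMILES strings and a combinatorial description of them, together with an encoder from the latter to the former.

### 3.1 SMILES String

We follow the syntax of OpenSMILES (James et al., 2016), with all bond symbols written explicitly. Each atom symbol and each label is a single token, and the supply of labels is unlimited.

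```
chain  -> atom ring* branch*  |  atom ring* branch* link chain
branch -> "(" link chain ")"
link   -> bond | "."
ring   -> bond label
```

A *reader* scans the string while maintaining a current atom, a stack of atoms, and a table of labels in use.

- An atom token creates an atom. If the preceding link is a bond, the new atom is joined to the current atom by a *tree bond*. The new atom then becomes current.
- The token `(` pushes the current atom. The token `)` pops an atom and makes it current.
- A label that is not in the table is entered with the current atom. A label that is in the table joins the stored atom to the current atom by a *ring closure*, and is freed.

A string is *valid* if it follows the syntax, the table ends empty, the two bond symbols of each ring closure agree, and the result is a molecule. A string with dots can be valid, since ring closures may cross dots.

**Definition 2.** The *label number* $r(G)$ is the least number of distinct labels in a valid string for $G$.

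At *time* $i$, the first $i$ atoms are *written*. A ring closure is *open* if exactly one of its ends is written. Ring closures that are open at the same time have distinct labels. Since an atom has at most one tree bond to an earlier atom, we have the following.

> $(\star)$ If an unwritten atom has two written neighbors, then one of these two bonds is an open ring closure.

### 3.2 Layout

**Definition 3.** A *layout* of $G$ consists of a linear order of $V$ and a set $F\subseteq E$ such that:

1. each atom has at most one bond in $F$ to an earlier atom, called its *parent*;
2. no two bonds $ab,cd\in F$ *cross*, that is, satisfy $a<c<b<d$.

The bonds outside $F$ are its ring closures. Its *width* is the largest number of them that are open at one time.

The tree bonds of a valid string form a layout, because the atoms appear in a preorder of the tree formed by the links.

### 3.3 Encoder

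Given a layout, we encode each atom $v$ by four consecutive pieces.

1. Write `.` if $v$ has no parent. Write `)` and the bond symbol if $v$ is the last child of its parent. Otherwise, write `)(` and the bond symbol.
2. Write the symbol of $v$.
3. Write the labels of the ring closures that end at $v$, and then those that start at $v$, with their bond symbols.
4. Write `(` if $v$ has a child.

We concatenate these codes, and finally delete the initial dot and every factor `()`.

**Lemma 1.** *If ring closures that are open at the same time receive distinct labels, the encoder outputs a valid string for $G$. Hence, $r(G)$ is the minimum width of a layout of $G$.*

The proof appears in Appendix A.

## 4 Context-Free SMILES Grammar

**Definition 4.** A *SMILES grammar* is a context-free grammar that generates valid strings only. It *covers* a set $\mathcal L$ of molecules if each member of $\mathcal L$ is denoted by one of its strings. It *realizes* $\mathcal L$ if, in addition, its strings denote no other molecule.

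A grammar has finitely many tokens, so a set that can be covered has bounded label number. The converse follows from standard arguments, given in Appendix A.

**Proposition 2.** *For every $k$ and every MSO property of molecules, the valid strings with labels in $\{1,\dots,k\}$ whose molecules have the property form a context-free language.*

## 5 SMILES Writing Algorithm

We now turn to writing a molecule with few labels. We first recall two existing approaches (Sec. 5.1) and then present ours (Sec. 5.2).

### 5.1 Existing Approaches

The usual approach traverses a spanning tree and uses no dots. The opposite approach puts dots everywhere and makes every bond a ring closure, which requires as many labels as the cutwidth. The cutwidth is $O(\Delta\, t\log n)$ for $n$ atoms, maximum degree $\Delta$, and treewidth $t$ (Chung and Seymour, 1989; Korach and Solel, 1993).

Neither approach gives a bound independent of $n$. The second fails on binary trees, and Theorem 4 below shows that the first fails at degree three.

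### 5.2 Our Algorithm

**Peeling.** A *gate* of $C\subseteq V$ is an atom of $C$ with a neighbor outside $C$. We call $C$ *clean* if each gate has exactly one such neighbor. To *peel* $C$, first remove its gates one by one. Then, as long as some remaining atom has at least two neighbors outside the remaining set, remove such an atom. Let $\mathrm{rim}(C)$ be the list of removed atoms in order of removal, and let $\mathrm{core}(C)$ be the set that remains.

**Implementation.** Algorithm 1 is started with $R=V$. It writes the rims of several parts, leaves them on the stack, and then visits the cores in reverse order. The atoms output in Step 3 form the *block* of the call.

> **Algorithm 1.** $\mathsf{Write}(R)$
>
> **In:** a clean set $R$ whose outside neighbors are already written.
>
> 1. Let $X$ be the set of gates of $R$. Make the outside neighbor of each gate its parent.
> 2. Partition $R\setminus X$ into sets $S,C_1,\dots,C_m$.
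> 3. Output $X$ in decreasing order of the positions of the parents. Then output $S$, followed by $\mathrm{rim}(C_1),\dots,\mathrm{rim}(C_m)$.
> 4. For $j=m,\dots,1$, call $\mathsf{Write}(\mathrm{core}(C_j))$.

Every ring closure stays inside one block, so labels do not accumulate along the recursion. In Step 2, we use either a small separator or the parse tree of an MHG.

**Theoretical Result.** Up to degree four, the label number and the treewidth agree within a constant factor.

**Theorem 3.** *Every molecule $G$ of maximum degree at most four satisfies*
$$\frac{\mathrm{tw}(G)-2}{3}\le r(G)\le336\,(\mathrm{tw}(G)+1).$$
*Given a tree decomposition of width $t$, a valid string with at most $336(t+1)$ labels can be computed in polynomial time.*

Both the degree bound and the dots are needed.

**Theorem 4.** *There are molecules $A_h$ and $B_h$ $(h\ge1)$ of treewidth two with $\Theta(2^h)$ atoms such that:*

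1. *one MHG of degree five generates all $A_h$, and $r(A_h)>h/8$;*
2. *one MHG of degree three generates all $B_h$, and every valid string for $B_h$ without dots has at least $h/2$ labels.*

The first bound matches the cutwidth bound up to a constant factor. Appendices B and C contain the proofs.

## 6 Application to Molecular Hypergraph Grammar

We can now state the answer to our question. The proofs for this section are in Appendix D.

**Theorem 5.** *Let $\Delta\ge2$.*

1. *Every MHG of degree at most $\Delta$ is covered by a SMILES grammar without dots if and only if $\Delta\le2$.*
2. *Every MHG of degree at most $\Delta$ is realized by a SMILES grammar if and only if $\Delta\le3$.*
3. *Every MHG of degree at most $\Delta$ is covered by a SMILES grammar if and only if $\Delta\le4$.*

*Moreover, an MHG of degree at most four is realized by a SMILES grammar whenever its language is MSO-definable.*

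Thus, when no atom has more than four neighbors, MHG is not needed for validity or coverage. Nor is it needed to enforce MSO constraints such as forbidden substructures. At degree four it nevertheless expresses constraints that no SMILES grammar can.

The thresholds three and four are caused by one rule of the standard syntax: the labels of an atom precede its branches. Let *relaxed SMILES* be obtained by replacing `ring* branch*` with `(ring | branch)*`, keeping the same reader.

**Theorem 6.** *Every MHG, of any degree, is realized by a context-free grammar of valid relaxed SMILES strings.*

## 7 Related Work

Two lines of work are relevant. The first constrains SMILES decoders. Kusner et al. (2017) use the context-free syntax, which does not ensure validity, and Dai et al. (2018) add attributes. Kraev (2018) combines a valence-respecting grammar with masks that assign labels, and remarks that label assignment does not appear possible with a context-free grammar alone. Alperstein et al. (2019) run a pushdown automaton alongside the decoder, in the spirit of Proposition 2. To our knowledge, the expressive power of SMILES grammars has not previously been compared with that of MHG.

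The second line studies congestion in spanning trees (Ostrovskii, 2004). The closest parameter is the KLX number, studied by Bourotte et al. (2026) in connection with RNA design. It counts simultaneously open back edges in a depth-first traversal, and they prove $\mathrm{tw}\le\mathrm{KLX}+1$. This is the analogue of the easy inequality in Theorem 3. Our contribution is the reverse inequality, which becomes possible once dots are allowed. Theorem 4(2) is a variant of the known logarithmic obstructions for spanning trees of series-parallel graphs (cf. Gupta et al., 2004).

Several of our tools are borrowed. Peeling is two-neighbor bootstrap percolation, and the boundary estimate is the folklore perimeter argument for that process. Recursion on sets with a bounded boundary follows Robertson and Seymour (1995). Lemma 9 is a standard use of closure under lowest common ancestors (e.g., Fomin et al., 2012). The first step in the proof of Lemma 11 is an interchange argument in the style of Ogden et al. (1985).

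## 8 Conclusion and Future Work

We have determined the degrees for which context-free SMILES can replace MHG. The key step is to postpone only clean parts of a molecule, which can be arranged up to the valence of carbon.

Our results concern expressive power rather than efficiency. The constant 336 is not optimized, and it exceeds the hundred labels of standard SMILES. The grammars we construct may be very large, and our counterexamples are graphs rather than candidates for synthesis. One future direction is to find the best constant and the unavoidable growth in grammar size. Another is to handle the stereochemical marks of SMILES, whose meaning depends on the writing order.

## Appendix A. Proofs for Sections 3 and 4

**Proof of Lemma 1.** Run the reader before the final deletions. We claim that, between codes, the stack lists the written atoms that have an unwritten child, in writing order.

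Suppose the next atom $v$ has parent $p$. If an atom $q$ were above $p$ on the stack, it would have an unwritten child $y\ne v$. Then $p<q<v<y$, which is a crossing. So `)` makes $p$ current, and the correct bond is created. The code pushes $p$ again exactly when $p$ has a further child, and pushes $v$ exactly when $v$ has a child. This proves the claim.

Deleting `()` does not affect the reader. After the deletions, the parentheses are balanced, and every `(` is followed by a link. Every `)` is followed by `(` or a link, and labels directly follow their atoms. So the string follows the syntax.

Labels are freed before new ones are entered. Assigning them greedily therefore uses no more labels than the width. ∎

**Proof of Proposition 2.** Write the syntax with $k$ labels as an ordinary context-free grammar. In its parse trees, MSO can define the left-to-right order of tokens, the two atoms of each link, and the atom carrying each label. It can also pair each odd occurrence of a label with the next occurrence. Hence, validity and the given property are MSO properties of the parse tree.

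An MSO-definable set of finite ranked trees is regular (Thatcher and Wright, 1968), and the yield of a regular tree language is context-free. ∎

## Appendix B. Proof of Theorem 3

The upper bound combines three lemmas. Lemma 7 controls peeling, Lemma 8 shows that Algorithm 1 is correct, and Lemma 9 supplies the partition in Step 2.

**Lemma 7.** *The set $\mathrm{core}(C)$ is clean, and all its outside neighbors lie in $\mathrm{rim}(C)$. If the maximum degree is at most four, every remaining set $D$ during peeling satisfies $|\partial D|\le3|\partial C|$. If it is at most three, then $|\mathrm{rim}(C)|\le3|\partial C|$.*

**Lemma 8.** *For any choices in Step 2 under which $\mathsf{Write}(V)$ terminates, the output is a layout in which both ends of each ring closure lie in the same block.*

**Lemma 9.** *Let $H$ have a tree decomposition with bags of size at most $\tau$, and nonnegative vertex weights of total $W$. For every $\theta>0$, there is a set $S$ with $|S|\le2\tau W/\theta$ such that each component of $H-S$ has weight at most $\theta$ and at most $2\tau$ neighbors in $S$.*

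**Proof of Lemma 7.** The core is clean by the stopping rule. It has no neighbor outside $C$, because the gates of $C$ were removed.

Removing an atom of degree $\delta$ with $j$ outside neighbors changes the size of the boundary by $\delta-2j$. The first phase has at most $|\partial C|$ steps, each with $j\ge1$. In the second phase, $j\ge2$.

For $\delta\le4$, the changes in the two phases are at most $2$ and $0$, respectively. For $\delta\le3$, they are at most $1$ and $-1$, so the second phase has at most $2|\partial C|$ steps. ∎

**Proof of Lemma 8.** Each call outputs its set $R$ contiguously, and the blocks partition $V$. An atom receives a parent only in the call whose block contains it, so it has at most one.

Take a bond, and consider the deepest call whose set contains both its ends. Either both ends lie in the block, or the bond belongs to some $\partial\,\mathrm{core}(C_j)$. In the latter case, by Lemma 7, it joins a gate of that core to its parent in $\mathrm{rim}(C_j)$. So it is not a ring closure.

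We show by induction that the parent bonds inside $R$ do not cross. Those from rims to cores are nested or share an end: this follows from Step 4 for different cores, and from Step 3 for the same core. Those inside the cores do not cross, by induction and contiguity.

It remains to compare a bond $px$ from a rim to a gate $x$ with a parent bond $qy$ inside a core. A crossing would mean $p<q<x<y$, so $x$ would lie in that same core. But $q$ belongs to a rim within the core, and is therefore written after the gates of the core. This is a contradiction. ∎

**Proof of Lemma 9.** Root the decomposition. Repeatedly choose a lowest node such that the undiscarded vertices in the bags of its subtree have weight above $\theta$. Mark this node and discard those vertices. At most $W/\theta$ nodes are marked.

After deleting the marked bags, each component either was never discarded, or was discarded in one step from the subtree of a single child of the marked node. In both cases, its weight is at most $\theta$.

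Close the marked set under lowest common ancestors. This at most doubles its size, and each component of the unmarked part of the tree is then adjacent to at most two marked nodes. Let $S$ be the union of the marked bags. ∎

**Proof of Theorem 3.** Let $\tau=t+1$. We run Algorithm 1 while maintaining $|\partial R|\le48\tau$. The sets $C_j$ are always the components of $G[R]-X-S$.

In the first call, $X$ is empty and we let $S$ be a single atom, so that $|\partial C_j|\le4$.

In a later call, $|X|=|\partial R|\le48\tau$. Weight each atom of $R\setminus X$ by its number of neighbors in $X$. The total weight is at most $3|X|\le144\tau$. Lemma 9 with $\theta=8\tau$ gives
$$|S|\le36\tau,\qquad|\partial C_j|\le8\tau+4\cdot2\tau=16\tau.$$
By Lemma 7, each core has boundary at most $48\tau$, as required. Since $G$ is connected, every later call on a nonempty set has a gate. So the recursion terminates, and it takes polynomial time.

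By Lemma 8, the ring closures open at a given time all lie in one block. At most $3|X|+4|S|\le288\tau$ of them have an end in $X\cup S$. There are no bonds between distinct sets $C_j$, so every other one lies within the rim currently being written. It therefore belongs to $\partial D$ for the current remaining set $D$, and $|\partial D|\le48\tau$. The width is at most $336\tau$, and Lemma 1 gives the upper bound.

For the lower bound, take a layout $v_1,\dots,v_n$ of width $r$. The graph formed by $F$ and the path $v_1\cdots v_n$ is outerplanar, so it has a tree decomposition with bags of size at most three. To each bag containing $v_i$, add the written ends of the ring closures open at time $i-1$.

Each atom now occurs in the bags of a set of consecutive $v_i$, and these bags form a subtree. Each ring closure is contained in a bag of its later end. We obtain a tree decomposition of $G$ with bags of size at most $3(r+1)$. ∎

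## Appendix C. Proof of Theorem 4

**Degree five.** Take the complete binary tree of height $h$. Replace each node by a triangle $a_1a_2a_3$ with three *ports* $(a_1,a_2)$, $(a_2,a_3)$, and $(a_3,a_1)$. Assign the ports to the parent, the left child, and the right child, respectively. For each tree edge, with ports $(p,q)$ and $(p',q')$ at its ends, add the bonds $pp'$, $pq'$, and $qp'$. This is $A_h$.

Each atom is first in one port and second in another, so its degree is at most $2+2+1=5$. The graph is built by repeatedly joining a new atom to both ends of a bond, so its treewidth is two. An MHG generates all $A_h$ using one non-terminal of rank three, which stands for a subtree and is attached to the three bonds entering it.

Consider the triangles of the nodes, together with the triangles $pqp'$ and $pp'q'$ of the tree edges. Each bond lies in at most two of them. To a triangle whose atoms are written at positions $a<b<c$, assign the interval $[b,c]$. If two triangles share a bond, both intervals contain the position of its later end. Hence, the interval graph contains a subdivision of the binary tree.

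That tree has pathwidth $\lceil h/2\rceil$ (Scheffler, 1989), and the pathwidth of an interval graph is its clique number minus one. So some position $i$ lies in more than $h/2$ intervals. Each of these triangles has exactly two written atoms at time $i-1$ or at time $i$. By $(\star)$, at one of these times more than $h/4$ triangles contain an open ring closure. Thus, more than $h/8$ ring closures are open.

**No dots.** Let $B_h$ consist of two complete binary trees of height $h$ with corresponding leaves identified. It is series-parallel and has maximum degree at most three. An MHG generates all $B_h$ using one non-terminal of rank two. This non-terminal becomes either one atom, or two atoms joined by two parallel copies of itself.

In a string without dots, the tree bonds form a spanning tree, and each rooted subtree occupies an interval of the writing order. Every path between the two roots of $B_h$ has the form
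$$s_0,s_1,\dots,s_h=s'_h,\dots,s'_1,s'_0,$$
where $s'_i$ corresponds to $s_i$. Take the one in the spanning tree. For each $i<h$, there is a path $Q_i$ from $s_i$ to $s'_i$ through their other children. The paths $Q_i$ share no bond with each other or with the chosen path.

Deleting the bond $s'_hs'_{h-1}$ divides the spanning tree into two parts, one of which is an interval. Each $Q_i$ joins the two parts, so it contains a ring closure between them. Each of these $h$ ring closures is open at the start or at the end of the interval. So at least $h/2$ are open at one time. ∎

## Appendix D. Proofs of Theorems 5 and 6

Part 2 of Theorem 5 consists of the following two lemmas.

**Lemma 10.** *Every MHG of degree at most three is realized by a SMILES grammar.*

**Lemma 11.** *Some MHG of degree four is realized by no SMILES grammar.*

**Proof of the other parts of Theorem 5.** Molecules of maximum degree at most two are paths and cycles, which need at most one label and no dots. Restricting Proposition 2 to strings without dots gives one direction of Part 1. Theorem 4(2) gives the other.

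The language of an MHG has bounded treewidth. If its degree is at most four, it has bounded label number by Theorem 3. Proposition 2 then gives a covering grammar, and a realizing grammar if the language is MSO-definable. Theorem 4(1) gives the other direction of Part 3. ∎

**Proof of Lemma 10.** Put the MHG in apex normal form, and let $\rho\ge1$ bound the ranks of its non-terminals. The *home* of an atom is the node of the parse tree that creates it. Let $V_u$ be the set of atoms whose homes lie in the subtree of $u$. The *level* of such an atom is the distance from $u$ to its home.

By the apex property, both ends of a bond created at a node have their homes at that node or at its children. This has three consequences:

- $|\partial V_u|\le\rho$;
- the gates of $V_u$ have level zero and are determined by the rule at $u$;
- the levels of adjacent atoms of $V_u$ differ by at most one.

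By Lemma 7, $|\mathrm{rim}(V_u)|\le3\rho$. Every atom of the rim is a gate of $V_u$ or is adjacent to an earlier atom of the rim. Thus, the rim and its neighbors in $V_u$ have levels below $d=3\rho+1$.

Let the *type* $[u]$ consist of the rules on levels $0,\dots,d-1$ of the subtree of $u$, with their positions. Break all ties by the addresses of atoms relative to $u$. Then $[u]$ determines the list $\mathrm{rim}(V_u)$, as well as the gates of $\mathrm{core}(V_u)$ and their parents.

Run Algorithm 1 as follows. In the call for $R=\mathrm{core}(V_u)$, choose $C_j=V_{u_j}$, where $u_1,\dots,u_m$ are the descendants of $u$ at distance $d$. These sets lie in $R\setminus X$ by the level bound. The initial call is the one for the root, whose core is $V$.

Number the ring closures of each block consecutively from one, which Lemma 8 allows. The concatenated codes of the block then form a word $\beta_u$ that depends only on levels $0,\dots,2d-1$ of the subtree of $u$. For every node of every parse tree, take the production
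$$[u]\to\beta_u\,[u_m]\cdots[u_1].$$
There are finitely many such productions. Let the start symbol derive the type of any root.

The pieces of parse trees used in a derivation agree on their overlaps. Since the MHG is context-free, they assemble into one of its parse trees, and the derived word is the concatenation of codes for that tree. Conversely, every parse tree arises in this way. Finally, deleting the initial dot and the factors `()` is a finite-state transduction, which preserves context-freeness. ∎

**Proof of Lemma 11.** For $j\in\{0,1,2\}$, let $<_j$ order the numbers $i\in\{0,\dots,15\}$ by the value of $i\oplus2^j$, where $\oplus$ is bitwise exclusive or. We need the following property.

> $(\dagger)$ For $j\ne j'$, any five numbers include three whose middle element under $<_j$ differs from their middle element under $<_{j'}$.

Indeed, two of the five agree in bits $j$ and $j'$, so the two orders rank them alike. Also, two agree in the other two bits, so the orders rank them oppositely. The list sorted by $<_j$ is therefore not monotone under $<_{j'}$. Take three consecutive entries at which it changes direction.

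*The grammar.* Consider a finite tree in which each inner node has children numbered $0,\dots,15$, and each leaf $u$ carries a bit string $x_u$ of length at least two. For a leaf, let $w_j(u)=\mathtt a\,x_u$. For an inner node, let $w_j(u)$ be $\mathtt b$ followed by the words $w_j$ of its children in the order $<_j$. With $w_0,w_1,w_2$ the words of the root, put
$$W=\mathtt{cc}\,w_0\,\mathtt{cc}\,w_1\,\mathtt{cc}\,w_2\,\mathtt{cc}.$$
The molecule of $W$ has one atom per position, and a single bond between any two positions at distance one or two. An atom symbol records the letter and the degree. Let $\mathcal L$ be the set of these molecules. Its maximum degree is four.

An interior factor of length at least two is attached by three bonds at each end. Concatenating such factors, or prefixing a letter, is a hyperedge replacement along these bonds. Hence, $\mathcal L$ is generated by an MHG whose non-terminals have rank 18 and stand for triples of factors.

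The molecule determines $W$ up to reversal. The direction is also determined, because the third letter is $\mathtt a$ or $\mathtt b$, while the third from the end is a bit. The positions of $\mathtt a$, $\mathtt b$, and $\mathtt c$ determine the tree, as in prefix notation. They therefore determine which three positions hold the copies of each bit.

Suppose that a SMILES grammar with $k\ge1$ labels realizes $\mathcal L$. Put it in Chomsky normal form without useless symbols. Fix the complete 16-ary tree of height $k$, with $m$ bits at each leaf, where $m$ is large. For each assignment of the bits, fix one generated string for its molecule and one parse tree. We name atoms by their positions in $W$.

A *constituent* is the factor of the string below a node of the parse tree. It *splits* a bit if it contains one or two of the three copies.

*Step 1: for some assignment, every constituent splits fewer than $m/24$ bits.* Each non-terminal has a fixed context that completes all its words to valid strings. So constituents have a bounded number of unmatched parentheses. Define the *signature* of a constituent $y$ to consist of:

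1. its non-terminal;
2. the reader's current atom, table, and pending link or bond symbol, both before and after $y$, together with the lists of atoms popped and pushed by the unmatched parentheses of $y$;
3. the set $I$ of atoms in $y$, and the set of bonds created while reading $y$.

Let $Z$ be the set of atoms named in item 2. Its size is bounded independently of $m$. For a bond with no end in $Z$, the following are equivalent: it has an end in $I$, it has both ends in $I$, and it is created during $y$. Thus, $I\setminus Z$ is a union of components of $G-Z$, of which there are at most $4|Z|+1$. Also, at most $4|Z|$ bonds have an end in $Z$. So item 2 leaves a bounded number of choices for item 3, and there are $m^{O(1)}$ signatures in total.

Suppose that strings $\alpha y\omega$ and $\alpha'y'\omega'$ have constituents $y$ and $y'$ with the same signature. Then $\alpha y'\omega$ is generated. Its reader builds the same graph, with the letters of the second assignment on $I$ and those of the first elsewhere. This molecule lies in $\mathcal L$, so the two assignments agree on every split bit.

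A signature that splits at least $m/24$ bits therefore occurs for at most a $2^{-m/24}$ fraction of the assignments. For large $m$, a union bound proves Step 1. We fix the resulting string.

*Step 2: active segments.* A *segment* is an interval of positions of $W$. It is *active* at a given time if it contains an unwritten atom and two written atoms at distance at most three in $W$. The times at which a segment $\sigma$ is active form an interval $J(\sigma)$. Moreover, $\sigma\subseteq\sigma'$ implies $J(\sigma)\subseteq J(\sigma')$.

An active segment contains an unwritten atom with two written neighbors in the segment. Otherwise, the two nearby written atoms would force two consecutive atoms to be written, and these would force the whole segment. By $(\star)$, an active segment contains an open ring closure. Hence, at most $k$ disjoint segments are active at one time.

We claim that, for each leaf, two of the three copies of its bit string are active at a common time. By descending the binary parse tree, we find a constituent $y$ containing between $m$ and $2m$ of their $3m$ atoms. By Step 1, the numbers contributed by the three copies differ by less than $m/24$. So each copy has more than $7m/24$ atoms inside $y$, and more than $7m/24$ outside.

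For $m\ge18$, we have $7m/24\ge(m+3)/4$. Each of these two sets therefore contains two positions at distance at most three. If a copy has an atom after $y$, it is active at the end of $y$. Otherwise, it is active at the start of $y$. Two of the three copies fall into the same case, which proves the claim.

*Step 3: many segments are active at once.* Let $\sigma_j(u)$ be the segment occupied by $w_j(u)$. We show that each node $u$ of height $g$ has a pair $j\ne j'$ such that:

- $J(\sigma_j(u))$ and $J(\sigma_{j'}(u))$ intersect;
- at some time $i(u)$, there are $g+2$ disjoint active segments, each contained in $\sigma_j(u)$ or $\sigma_{j'}(u)$.

Step 2 proves this for leaves. For an inner node, at least five of the 16 children have the same pair $\{j,j'\}$, and $u$ inherits the first property from them. Choose three of these children by $(\dagger)$, and name them so that $i(u_1)\le i(u_2)\le i(u_3)$.

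In one of the two orders, say $<_j$, the child $u_2$ is not between the other two. Let $\sigma$ be the smallest segment containing $\sigma_j(u_1)$ and $\sigma_j(u_3)$. The three segments
$$\sigma_{j'}(u_1),\qquad\sigma,\qquad\sigma_{j'}(u_3)$$
are disjoint from $\sigma_j(u_2)\cup\sigma_{j'}(u_2)$.

By the first property for $u_1$ and $u_3$, the interval $J(\sigma)$ meets the time intervals of the other two segments. So the union of the three time intervals is an interval. It contains $i(u_1)$ and $i(u_3)$, and hence $i(u_2)$. One of the three segments is therefore active at time $i(u_2)$, in addition to those supplied by $u_2$. This completes the induction.

At the root, we obtain $k+2$ disjoint segments that are active at one time, contradicting Step 2. ∎

**Proof of Theorem 6.** Use the apex normal form and the notation of Lemma 10. The three consequences of the apex property listed there hold for any degree. We make every bond a ring closure and put a dot before every atom. For a node $u$ at even depth, define three words.

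- $\mathrm{open}(u)$ lists the gates of $V_u$. Each is followed by the labels of its bonds to other gates and to atoms outside $V_u$, and then by `(`.
- $\mathrm{close}(u)$ has one piece for each gate, in reverse order. The piece is `)` followed by the labels of the remaining bonds of that gate.
- $\mathrm{mid}(u)$ lists the other atoms of $V_u$ of level zero or one, each with all its labels.

Let $u_1,\dots,u_m$ be the grandchildren of $u$. Let $[u]$ now denote just the rule at $u$, and take the productions
$$[u]\to\mathrm{close}(u)\,\mathrm{mid}(u)\,\mathrm{open}(u_1)\cdots\mathrm{open}(u_m)\,[u_m]\cdots[u_1].$$

By induction, the gates of $V_u$ are on top of the stack when $\mathrm{close}(u)$ is read. So each label is attached to the intended atom. By the apex property, both occurrences of the label of a bond lie in the terminal part of one production. Labels can therefore be assigned within each production, which then depends only on three levels of the parse tree.

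As in Lemma 10, derivations correspond to parse trees of the MHG. Deleting the initial dot and the factors `()` gives a context-free language of valid relaxed strings that denotes exactly its molecules. ∎
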